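\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{alg}{Algorithm}
\newcommand{\x}{\mathbf x}\newcommand{\y}{\mathbf y}\newcommand{\z}{\mathbf z}
\newcommand{\w}{\mathbf w}\newcommand{\p}{\mathbf p}\newcommand{\q}{\mathbf q}
\newcommand{\g}{\mathbf g}\newcommand{\h}{\mathbf h}\newcommand{\e}{\mathbf e}
\newcommand{\bu}{\mathbf u}\newcommand{\bv}{\mathbf v}\newcommand{\bc}{\mathbf c}
\newcommand{\BI}{\mathbb I}\newcommand{\E}{\mathbb E}
\newcommand{\tO}{\widetilde O}\newcommand{\tr}{\operatorname{tr}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\cE}{\mathcal E}\newcommand{\cD}{\mathcal D}\newcommand{\cA}{\mathcal A}

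\title{Near-Optimal Acceleration of Newton's Method\\
with $\sqrt n$ Sampled Hessians per Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We minimize a convex average of $n$ smooth, possibly nonconvex functions, using one exact gradient and $b$ component Hessians per iteration. Chen, Jiang, Lin and Zhang obtained $O(\epsilon^{-1/3})$ iterations with a growing sample size. The optimal exponent $2/7$ has since been reached with $b\approx\min\{n,\epsilon^{-6/7}\}$, and lazy Hessian updates give about $n/b+(n/b)^{1/7}\epsilon^{-2/7}$ iterations. We prove that, up to a subpolynomial factor,
\[
n/b+(1+\sqrt n/b)^{1/7}\epsilon^{-2/7}
\]
iterations suffice with high probability. In particular, the optimal exponent is attained with $\min\{n+\sqrt n\,\epsilon^{-2/7},\epsilon^{-6/7}\}$ component Hessians in the entire run. With one sample per iteration, the factor $n^{1/7}$ improves to $n^{1/14}$. The main tool uses convexity to bound the Hessian at a distant point by sampling Hessian differences over short distances only.
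\end{abstract}

\section{Introduction}
We study the problem
\begin{equation}\label{main}
f^*=\min_{\x\in\mathbb R^d}f(\x),\qquad f=\frac1n\sum_{j=1}^nf_j,
\end{equation}
where $f$ is convex, and each $f_j$ has Lipschitz gradient and Hessian but need not be convex. In one iteration, a sub-sampled Newton method uses the exact gradient of $f$ and the Hessians of $b$ components. Chen, Jiang, Lin and Zhang \cite{CJLZ} showed that such a method can reach accuracy $\epsilon$ in $O(\epsilon^{-1/3})$ iterations with high probability. Their sample size grows like $\|\nabla f\|^{-2}$, which is of order $1/\epsilon$ at their stopping threshold.

The exponent has since been lowered to $2/7$, which is best possible even with exact Hessians \cite{ASS,GKNS}. There are two established ways to approach it with fewer Hessians. One estimates the Hessian afresh in each iteration, and this takes about $\min\{n,\epsilon^{-6/7}\}$ samples \cite{AINE,Ag26a}. The other computes a full Hessian every $n/b$ iterations, and this slows the method by the factor $(n/b)^{1/7}$ \cite{Lazy}. At high accuracy, both need essentially a full Hessian per iteration to run at the optimal rate. This suggests a question.
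\begin{quote}\itshape
How small can the sample be, at arbitrarily high accuracy, if the iteration complexity is to remain $\epsilon^{-2/7}$?
\end{quote}
We show that $\sqrt n$ samples suffice, under the smoothness assumptions of \cite{CJLZ}. The table omits constants and logarithms, and in its last two rows a factor $\epsilon^{-o(1)}$.
\begin{center}
\begin{tabular}{lll}\hline
Method & Sample size $b$ & Iterations\\\hline
Cubic regularization \cite{CJLZ} & up to $\min\{n,\epsilon^{-1}\}$ & $\epsilon^{-1/3}$\\
Inexact Hessians \cite{AINE,Ag26a} & $\min\{n,\epsilon^{-6/7}\}$ & $\epsilon^{-2/7}$\\
Lazy Hessians \cite{Lazy} & any $b\le n$ & $n/b+(n/b)^{1/7}\epsilon^{-2/7}$\\
Corollary \ref{cor}(a) & any $b\le\sqrt n$ & $n/b+(\sqrt n/b)^{1/7}\epsilon^{-2/7}$\\
Corollary \ref{cor}(b) & $\min\{\sqrt n+n\epsilon^{2/7},\epsilon^{-4/7}\}$ & $\epsilon^{-2/7}$\\\hline
\end{tabular}
\end{center}

The idea is the following. Suppose the Hessian is under control at $0$ and is needed at $\w$. Sampling $\nabla^2f_j(\w)-\nabla^2f_j(0)$ is expensive, because the noise is proportional to $\|\w\|$. However, convexity gives
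\[
f(\w+\tau\h)\le(1-\tau)f\big(\w/(1-\tau)\big)+\tau f(\h).
\]
Hence large curvature at $\w$ must either fade near $\w$ or appear near $0$. In both cases it shows up in a Hessian difference over a short distance, which is cheap to sample. We build a preconditioner from such differences.

Our bounds count oracle calls. Unlike in \cite{CJLZ}, the $b$ Hessians of one iteration may be evaluated at different points, all chosen before the iteration starts. The subpolynomial factor is large, and we do not propose the method as a practical one.

\subsection{Examples}
Problem \eqref{main} covers the applications listed in \cite{CJLZ}. These include regularized logistic regression and the classifier with components $1-\tanh(y_j\mathbf a_j^\top\x)+\lambda\|\x\|^2$, where $\lambda$ makes the average convex.

To see the size of the gain, let $n=\epsilon^{-4/7}$. The first three methods in the table either miss the exponent $2/7$ or evaluate about $n^{3/2}$ component Hessians. Ours attains that exponent with $n^{1+o(1)}$ component Hessians in total.

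\subsection{Related Works}
With exact Hessians, the exponent $2/7$ is due to Monteiro and Svaiter \cite{MS}, and a logarithm was removed in \cite{CHJJS,KG}. With Hessian error $\eta$, the optimal complexity is $(\eta/\epsilon)^{1/2}+\epsilon^{-2/7}$ \cite{Ag24,AINE,Ag26a}. Fresh sampling then uses about $\epsilon^{-8/7}$ Hessians in total \cite{Ag26b}.

Lazy Hessians were analyzed in \cite{DCJ}. The case $b=1$ was improved to $n+n^{13/21}\epsilon^{-2/7}$ in \cite{CALEN}, and then to $n+n^{1/7}\epsilon^{-2/7}$ by Zhang, Chen, Liu and Zhang \cite{Lazy}. The latter is the closest earlier result. It comes with a nearly matching lower bound for periodic full Hessians, which does not apply to methods that sample components.

When component gradients and Hessians are charged together, the complexity is about $n+n^{6/7}\epsilon^{-2/7}$ \cite{TK}, or $n+n^{5/7}\epsilon^{-2/7}$ for convex components \cite{ZCLZ}. Those methods use fewer gradients than ours, and more Hessians.

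We borrow several tools. The outer loop is a form of ball acceleration \cite{MS,Ball}, with a descent-or-cut alternative as in level methods \cite{MBGM}. We use recursive estimators \cite{SPIDER,ZG}, snapshot gradients \cite{JZ}, accelerated stochastic approximation \cite{Lan}, and regularization to make a gradient small \cite{Nes}. Improving a preconditioner through a trace potential follows the matrix multiplicative weights approach \cite{AK,JLMSST}. An inequality related to \eqref{flat} appears in \cite{ZCLZ}. The new ingredients are Algorithm \ref{transport} and the recursion that supports it.

\subsection{Notations and Organization}
Norms are Euclidean or spectral, and $\BI$ is the identity matrix. We write $\cD_F(\x,\q)=F(\x)-F(\q)-\nabla F(\q)^\top(\x-\q)$. The Moreau envelope of a convex $C^2$ function $F$ is $\bar F(\x)=\min_\q\{F(\q)+\frac12\|\q-\x\|^2\}$. If $\q=\prox_F(\x)$ is the minimizer and $B=\nabla^2F(\q)$, then
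\[
\nabla\bar F(\x)=\nabla F(\q)=\x-\q,\qquad \nabla^2\bar F(\x)=B(\BI+B)^{-1}.
\]
Section \ref{pre} fixes the model, and Section \ref{method} gives the algorithm. Sections \ref{prob} and \ref{worst} contain its guarantees. The lemmas of Section \ref{prob} are proved in the appendix.

\section{Preliminaries}\label{pre}
\subsection{Assumptions}
\begin{assumption}\label{ass}
The function $f$ is convex and has a minimizer within distance $D$ of $\x_0$. Each $f_j$ has an $L_j$-Lipschitz gradient and a $\rho_j$-Lipschitz Hessian, with $L_j,\rho_j>0$. The averages of these constants are $\bar L$ and $\bar\rho$.
\end{assumption}
\begin{definition}
Fix an integer $b\ge1$. An \emph{iteration} evaluates $f$ and $\nabla f$ at one point, together with at most $b$ component Hessians. All its points and indices are chosen beforehand. Arithmetic is exact and is not counted.
\end{definition}

Given an accuracy $\epsilon>0$ and a failure probability $\delta\in(0,1)$, put
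\begin{gather*}
Q=\max\{Q_0,\,32\bar\rho D^3/\epsilon\},\qquad J=\lceil2\log_2Q\rceil,\qquad K=\big\lceil e^{\sqrt{\log Q\log\log Q}}\big\rceil,\\
\ell=\big\lceil\log_2\big(dQ(2+\bar LD^2/\epsilon)/\delta\big)\big\rceil,\qquad\kappa=K\ell,\qquad\tau=\frac1{4J},\qquad\theta=1-\tau.
\end{gather*}
Here $Q_0$ is a large absolute constant. Thus $J$ exceeds every absolute constant that we need, and $K$ exceeds every fixed power of $J$ that we need. \emph{Throughout, $\tO$ hides a fixed power of $\kappa$}, and $O$ hides an absolute constant. If the other data are fixed, then $\kappa=\epsilon^{-o(1)}$.

For a convex $F$ with $\rho$-Lipschitz Hessian we use two inequalities:
\begin{align}
|F(\x+\bv)+F(\x-\bv)-2F(\x)-\bv^\top\nabla^2F(\x)\bv|&\le\tfrac\rho3\|\bv\|^3,\label{taylor}\\
\bv^\top\nabla^2F(\q)\bv&\le\tfrac2t\cD_F(\q+\bv,\q)+\tfrac{\rho t}3\|\bv\|^3\quad(0<t\le1).\label{flat}
\end{align}
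The first is Taylor's formula. The second follows from Taylor's formula and the convexity bound $\cD_F(\q+t\bv,\q)\le t\,\cD_F(\q+\bv,\q)$.

\subsection{Random Sampling}
Let $p_j=\rho_j/(n\bar\rho)$. We call a convex function \emph{$\rho$-sampled} if it is given as $F=\sum_jp_jF_j$, where each $F_j$ has a $\rho$-Lipschitz Hessian. Thus $f$ is $\bar\rho$-sampled, with $F_j=f_j/(np_j)$. Uniform sampling is the case in which every $\rho_j$ is replaced by their maximum.

Adding a known convex quadratic does not change $\rho$. If $\|S\|\le1$ and $c,a>0$, then $cF(\w+aS\,\cdot)$ is $ca^3\rho$-sampled. An iteration on a sampled function is defined as for $f$.

\begin{lemma}[Matrix Azuma inequality {\cite[Theorem 7.1]{Tropp}}]\label{azuma}
Let $Z_i$ be symmetric $d\times d$ martingale differences with $\|Z_i\|\le s_i$ for constants $s_i$. Then $\Pr(\|\sum_iZ_i\|\ge t)\le2d\exp(-t^2/(8\sum_is_i^2))$.
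\end{lemma}
We write \emph{w.o.p.} (with overwhelming probability) when the failure probability is at most $e^{-\kappa}$. By Lemma \ref{azuma}, an average of
\begin{equation}\label{diff}
\tO\big(1+\rho^2\|\x-\y\|^2/t^2\big)
\end{equation}
samples of $\nabla^2F_j(\x)-\nabla^2F_j(\y)$ is w.o.p.\ within $t$ of its mean. Likewise, sampling in proportion to $L_j$ estimates $\nabla^2f(\x)$ within $t$ from $\tO(1+\bar L^2/t^2)$ samples. Taking the positive part of that estimate at most doubles the error.

\section{Accelerated Newton's Method with Transported Hessian Bounds}\label{method}
\subsection{The Algorithm}
Each subroutine has parameters $1\le M\le T\le Q^{1/3}$, to which we attach
\[
\rho=T^3\sqrt M,\qquad m=\lceil\kappa^{16}\sqrt M\rceil.
\]
\begin{definition}
A function $F$ is \emph{$(T,M)$-regular} if it is $\rho$-sampled, has a minimizer in the unit ball, and satisfies $F(0)-\min F\le1$ and $\nabla^2F(0)\preceq T^2\BI$.
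\end{definition}
The routine \textsf{Reduce} minimizes a regular function to accuracy $1/2$. The routines \textsf{Snapshot} and \textsf{Transport} supply a center $\bar\w$ and a change of variables $S$ that make a subproblem regular.

\begin{alg}[Main method]\label{top}
Choose $T\in[Q^{2/7},Q^{1/3}]$. Set $M=Q^2/T^6$ and $\x=\x_0$. For $i=\ell,\ell-1,\dots,0$, let $\mu=2^i\epsilon/D^2$ and $\Psi_\mu=f+\frac\mu2\|\cdot-\x_0\|^2$. For $a=2D$ and then $a=\sqrt2D$, perform the following trial $3\ell$ times.
\begin{enumerate}
\item Put $\Phi(\bu)=2\Psi_\mu(a\bu)/(\mu a^2)$ and $(\bar\w,S)=\textsf{Snapshot}(\Phi,\x/a)$.
\item Compute $\bu=\textsf{Reduce}(\Phi(\bar\w+2S\,\cdot),T,M)$.
\item Replace $\x$ by $a(\bar\w+2S\bu)$ if this lowers $\Psi_\mu$.
\end{enumerate}
After the last trial for $i=0$, return $\x$.
\end{alg}

\textbf{Averaging along rays}: The convexity inequality of the introduction requires a small function value slightly beyond $\w$. To secure this, \textsf{Reduce} works with
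\begin{equation}\label{shell}
G(\x)=\sum_{i=1}^J\frac{2^{i-1}}{2^J-1}F(\theta^i\x).
\end{equation}

\begin{alg}[$\textsf{Reduce}(F,T,M)$]\label{reduce}
If $T\le\kappa^{40}$, run the accelerated gradient method on the unit ball, with smoothness constant $T^2+\rho$, to accuracy $1/2$. Otherwise set $\x=\z=0$ and repeat steps 1--3 exactly $12K$ times.
\begin{enumerate}
\item Set $\y=(1-1/K)\x+\z/K$ and $\w=\y$.
\item For $i=J,J-1,\dots,0$, let $\Phi_i=2^{-i}G+\frac{K^2}2\|\cdot-\y\|^2$ and do the following.
\begin{enumerate}
\item For $a=2^{1-k/2}K^{-3/2}$, $k=0,1,\dots$, while $a>K^{-3}$, perform this trial $J$ times. Obtain $(\bar\w,S)$ from $\textsf{Transport}(\Phi_i,\w)$ if $M^2\le n$, and from $\textsf{Snapshot}(\Phi_i,\w)$ otherwise. Compute
\[
\bu=\textsf{Reduce}\Big(\tfrac2{K^2a^2}\Phi_i(\bar\w+2aS\,\cdot),\ \tfrac{6JT}K,\ \max\{1,\tfrac MK\}\Big).
\]
Replace $\w$ by $\bar\w+2aS\bu$ if this lowers $\Phi_i$.
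\item If $\|\w-\y\|>K^{-3/2}$, leave the loop over $i$.
\end{enumerate}
\item If $G(\w)\le G(\x)-1/(8K)$, set $\x=\w$ [\emph{descent step}]. Otherwise replace $\z$ by the projection of $\z+K(\w-\y)$ onto the unit ball [\emph{null step}].
\end{enumerate}
Return the point among $\theta\x,\dots,\theta^J\x$ with the smallest value of $F$.
\end{alg}

\textbf{Taking a snapshot}: The routine $\textsf{Snapshot}(\Phi,\w)$ uses two positive semidefinite Hessian estimates of accuracy $T^2/4$. With the first, taken at $\w$, it computes the point $\bar\w$ of Lemma \ref{snap}(a). With the second, $\hat H$, taken at $\bar\w$, it forms $S=(\BI+4\hat H/T^2)^{-1/2}$. Algorithm \ref{reduce} uses full Hessians here. Algorithm \ref{top} uses the cheaper of a full Hessian and a sub-sample.

\textbf{Transporting a Hessian bound}: The next routine replaces a snapshot by short-range samples. Its constants are $\xi=1/J$, $\sigma=200$, $E=3\sigma^2$, $\alpha=E/m$, and a large absolute integer $C_1$. Lemma \ref{impl} explains how to meet its tolerances.

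\begin{alg}[$\textsf{Transport}(\Phi,\w)$]\label{transport}
Compute $\bar\w$ by Lemma \ref{snap}(a) with $\hat H=0$, and set $S=\BI$. For $k=J,\dots,1$, run a \emph{stage} with $\lambda=2^kJT^2$ and $r=K^2/\sqrt\lambda$. A stage consists of $C_1\ell$ \emph{rounds} of the following form.
\begin{enumerate}
\item Define
\begin{gather*}
U(\x)=K^{-4}\Phi(rS\x),\qquad V(\x)=\tau^{-1}K^{-4}\Phi(\bar\w+\tau rS\x),\\
A=\nabla^2V(0),\qquad W(\bc,\h)=\bar U(\bc+2\h)+\tfrac14\bar V(\bc+\h).
\end{gather*}
\item Find $\omega>0$ with $\tr A^{2\ell}\le\omega\le4\max\{\tr A^{2\ell},4^{-\ell}\}$. Let $\Sigma=\sigma^2A^{2\ell}/\omega$.
\item Set $\bu_0=\z_1=0$. For $t=1,\dots,m$, put $\bc_t=(1-\alpha)\bu_{t-1}+\alpha\z_t$ and draw independent $\h_{t,1},\dots,\h_{t,m}\sim N(0,\Sigma)$. Compute $\g_t$ within $m^{-2}$ of $\frac1m\sum_i\nabla_\bc W(\bc_t,\h_{t,i})$, and set
\[
\bu_t=\bc_t-\g_t/5,\qquad\z_{t+1}=\z_t-\g_t/(5\alpha).
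\]
\item Draw $t$ uniformly and let $(\bc,\h)=(\bc_t,\h_{t,1})$. Put $\q_U=\prox_U(\bc+2\h)$ and $\q_V=\prox_V(\bc+\h)$. For $F\in\{U,V\}$, compute a symmetric $\Delta_F$ within $\xi$ of $\nabla^2F(\q_F)-\nabla^2F(0)$.
\item Put $Y_F=\Delta_F^2(\BI+\Delta_F^2)^{-1}$ and $N=\BI-\frac14(Y_U+Y_V)$. Replace $S$ by $SN^{1/(4\ell)}$.
\end{enumerate}
After the last stage, return $(\bar\w,S)$.
\end{alg}

\subsection{Overview of the Analysis}
\begin{enumerate}
\item The vectors $\h$ concentrate on the top eigenvectors of $A$. Convexity forces $Y_U+Y_V$ to be large there, so each round shrinks $\tr A^{2\ell}$ in expectation (Lemma \ref{round}(a)).
\item Step 3 of \textsf{Transport} makes the mean gradient at the sampled points small. As a result, the change of variables hardly increases the distance to the minimizer (Lemma \ref{round}(b)).
\item One transport takes $\tO(M+M^2/b)$ iterations (Lemma \ref{trans}). Direct estimation by \eqref{diff}, to accuracy $T^2$ at unit distance, would use about $T^2M$ samples rather than $M^2$.
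\item Each level of recursion divides $T$ and $M$ by about $K$, and makes about $K$ calls (Theorem \ref{thmreduce}). Snapshots are cheaper than transports when $M>\sqrt n$, which explains the square root in Theorem \ref{thmmain}.
\end{enumerate}

\section{Probabilistic Iteration Complexity}\label{prob}
The algorithms are unaffected by additive constants, so in the analysis we normalize a regular $F$ by $\min F=0$.

\begin{lemma}\label{lshell}
Let $F$ be $(T,M)$-regular with $T>\kappa^{40}$, and let $\x^\star$ be a minimizer in the unit ball. Then $G\ge0$ is $\rho$-sampled, $\nabla^2G(0)\preceq T^2\BI$, $G(0)\le1$ and $G(\x^\star)\le1/4$. For $\|\x\|\le4$, we have $G(\x)\le T^4$ and $G(\x/\theta)\le2G(\x)+1$.
\end{lemma}

\begin{lemma}\label{snap}
Let $\Phi$ be $\rho$-sampled with minimizer $\p$. Suppose that $\Phi(\w)-\Phi(\p)\le1$, that $\|\nabla^2\Phi(\w)\|\le4^\ell$, and that $\Phi(\x)\le\Phi(\w)$ implies $\|\x-\p\|\le1$.
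\begin{enumerate}
\item[(a)] Given $\hat H\succeq0$ with $\|\hat H-\nabla^2\Phi(\w)\|=\tO(T^2M)$, one can find in $\tO(M)$ iterations a point $\bar\w$ with $\Phi(\bar\w)\le\Phi(\w)$ and $\|\nabla\Phi(\bar\w)\|\le T/m$.
\item[(b)] If its two estimates are accurate, \textsf{Snapshot} returns a pair with $S^\top\nabla^2\Phi(\bar\w)S\preceq\frac14T^2\BI$ and
\begin{equation}\label{pair}
\Phi(\bar\w)\le\Phi(\w),\qquad\|S\|\le1,\qquad\|S^{-1}(\p-\bar\w)\|^2\le2\|\p-\bar\w\|^2+K^{-6}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{condition}\label{cond}
The hypotheses of Lemma \ref{snap} hold, $T>\kappa^{40}$, and $\Phi\ge0$. Moreover:
\begin{enumerate}
\item[(i)] $\nabla^2\Phi(0)\preceq2T^2\BI$ and $\Phi(0),\Phi(\w)\le K^3$;
\item[(ii)] $\Phi(\x)\le\Phi(\w)$ implies $\|\x\|\le3$;
\item[(iii)] $\Phi(\x/\theta)\le2\Phi(\x)+K^3$ whenever $\|\x\|\le4$.
\end{enumerate}
\end{condition}

\begin{lemma}\label{trans}
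\textsf{Transport} takes $\tO(M+M^2/b)$ iterations on $\Phi$. Under Condition \ref{cond}, with probability at least $3/4$ its output satisfies \eqref{pair} and $S^\top\nabla^2\Phi(\bar\w)S\preceq4J^2T^2\BI$.
\end{lemma}

\begin{theorem}\label{thmreduce}
Let $F$ be $(T,M)$-regular. With probability at least $3/4$, \textsf{Reduce} returns a point of value at most $\min F+1/2$. It takes $\tO(T+M\min\{M,\sqrt n\}/b)$ iterations on $F$.
\end{theorem}
\begin{proof}
We use induction on the depth of recursion. The base case is the standard accelerated gradient bound \cite{Nes}, and takes $\tO(1)$ iterations. Let $T>\kappa^{40}$, and write $s=K^{-3/2}$ and $\zeta=K^{-3}$. We maintain $\|\x\|\le2$ and $\|\z\|\le1$, so that $\|\y\|\le2$.

\emph{One trial.} Let $\p$ minimize $\Phi_i$. Suppose that
\begin{equation}\label{inv}
\|\p-\y\|\le3s,\qquad\Phi_i(\w)-\Phi_i(\p)\le K^2a^2/2,\qquad\zeta<a\le2s.
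\end{equation}
By strong convexity, the sublevel set of $\w$ lies within $a$ of $\p$. Also $\Phi_i(\p)\le\Phi_i(0)\le1+2K^2$ and $\|\nabla^2\Phi_i(\w)\|\le2T^2+3\rho\le4^\ell$. Together with Lemma \ref{lshell}, this gives Condition \ref{cond}. With probability at least $3/4$, the pair $(\bar\w,S)$ therefore has the properties in Lemma \ref{trans}, whichever routine produced it.

Consider then the function $F'$ and the parameters $T',M'$ of the recursive call. The initial gap of $F'$ is at most $1$. Its minimizer has squared norm at most $(2a^2+\zeta^2)/(4a^2)<1$. Its Hessian at $0$ is at most $32J^2T^2K^{-2}\BI\preceq T'^2\BI$. Its sampling constant is at most
\[
16a\rho/K^2\le32(T/K)^3\sqrt{M/K}\le T'^3\sqrt{M'}.
\]
Thus $F'$ is regular. By induction, with probability at least $1/2$ the trial reduces the gap in \eqref{inv} to at most $K^2a^2/4$.

A group of $J$ trials fails with probability at most $Q^{-2}$, and there are at most $12K(J+1)J$ groups. With probability at least $3/4$, no group that starts with \eqref{inv} fails. We assume this from now on.

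\emph{The loop over $i$.} We claim that each value of $i$ begins with $\|\w-\y\|\le s$ and a gap of at most $2K^2s^2$. This implies \eqref{inv} with $a=2s$, and the trials then bring the gap down to $K^2\zeta^2/2$. For $i=J$, the claim follows from $2^{-J}G(\y)\le T^{-2}$.

Suppose the loop continues past $i$, and let $\p$ minimize $\Phi_i$. Then $\|\p-\y\|\le s+\zeta$ and $2^{-i}\nabla G(\p)=K^2(\y-\p)$. Convexity gives, for every $\bu$,
\[
\Phi_{i-1}(\bu)\ge2^{1-i}G(\p)+\tfrac{K^2}2\|\bu-\y+2(\y-\p)\|^2\ge2^{1-i}G(\p).
\]
On the other hand, $\Phi_{i-1}(\w)\le2\Phi_i(\w)\le2^{1-i}G(\p)+K^2((s+\zeta)^2+\zeta^2)$. This proves the claim.

On leaving the loop, we have $\|\w-\p\|\le\zeta$ and $\|\w-\y\|\le4s$. Moreover, either $i=0$ or $\|\w-\y\|>s$.

\emph{Descent and null steps.} Put $\z'=\z+K(\w-\y)$. Then $\|\z'\|\le2$ and $\w=(1-1/K)\x+\z'/K$, so the bound $\|\x\|\le2$ persists. Consider a null step with $G(\x)>1/2$, and let $\bu=(1-1/K)\x+\x^\star/K$. Then
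\[
G(\bu)<G(\x)-\frac1{4K}<G(\w)-\frac1{8K}.
\]
Strong convexity gives $\Phi_i(\bu)\ge\Phi_i(\w)+\frac{K^2}2(\|\bu-\w\|^2-2\zeta\|\bu-\w\|-\zeta^2)$. Substituting $K(\bu-\y)=\x^\star-\z$ and $K(\bu-\w)=\x^\star-\z'$, we obtain
\[
\|\z-\x^\star\|^2-\|\z'-\x^\star\|^2\ge\frac{2^{-i}}{4K}+K^2\|\w-\y\|^2-\frac7{K^2}\ge\frac1{8K}.
\]
Projection does not increase the distance to $\x^\star$. If $G(\x)>1/2$ at the end, there were at most $8K$ null steps and fewer than $4K$ descent steps, which is impossible. Hence $G(\x)\le1/2$, and by \eqref{shell} the returned point has $F\le1/2$.

\emph{Cost.} A call makes at most $KJ^4$ trials, and an iteration on $G$ costs $J$ iterations on $F$. At depth $k$ the parameters are $T_k=T(6J/K)^k\ge1$ and $M_k=\max\{1,M/K^k\}$. The work at this depth is
\[
(KJ^5)^k\,\tO\big(M_k+\min\{M_k^2,n\}/b\big).
\]
We have $K^kM_k\le(6J)^kT$ and $K^k\min\{M_k^2,n\}\le K^k+M\min\{M,\sqrt n\}$. Finally $k\le2\log Q/\log K$, so $(6J^6)^k=K^{O(1)}$. Summing over $k$ completes the proof.
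\end{proof}

\begin{theorem}\label{thmmain}
Let Assumption \ref{ass} hold. Let $b\ge1$, $T\in[Q^{2/7},Q^{1/3}]$ and $M=Q^2/T^6$. With probability at least $1-\delta$, Algorithm \ref{top} returns $\x$ with $f(\x)-f^*\le\epsilon$. Its number of iterations is at most
\[
e^{O(\sqrt{\log Q\log\log Q})}\,\ell^{O(1)}\left(T+\frac{M\min\{M,\sqrt n\}}b+\frac1b\min\Big\{n,\Big(\frac{\bar LD^2}{\epsilon T^2}\Big)^2\Big\}\right).
\]
\end{theorem}
\begin{proof}
Here $1\le M\le T$ and $\rho=Q$. Suppose a trial begins with $\Psi_\mu(\x)-\min\Psi_\mu\le\mu a^2/2$. The function $\Phi$ is $2$-strongly convex, with sampling constant $2a\bar\rho/\mu\le Q/8$. Its gap at $\x/a$ is at most $1$, and its Hessian has norm at most $2+2\bar LD^2/\epsilon\le4^\ell$. By Lemma \ref{snap}(b), $\Phi(\bar\w+2S\,\cdot)$ is w.o.p.\ $(T,M)$-regular.

By Theorem \ref{thmreduce}, the trial halves the bound on the gap with probability at least $1/2$. Hence some group of trials fails with probability at most $2(\ell+1)2^{-3\ell}\le\delta$.

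Suppose no group fails. If a value of $\mu$ begins with gap at most $2\mu D^2$, it ends with gap at most $\mu D^2/2$. Since $f^*\le\min\Psi_\mu\le f^*+\mu D^2/2$, we then have $\Psi_\mu(\x)\le f^*+\mu D^2$. This gives the starting condition for $\mu/2$. The first value of $\mu$ satisfies that condition because $f(\x_0)-f^*\le\bar LD^2/2$. The last gives $f(\x)\le f^*+\epsilon$.

There are $O(\ell^2)$ trials. Each calls \textsf{Reduce} once, uses Lemma \ref{snap}(a) once, and estimates $\nabla^2f$ twice to accuracy $\mu T^2/8\ge\epsilon T^2/(8D^2)$. Adding these costs proves the bound.
\end{proof}

\begin{corollary}\label{cor}
Under Assumption \ref{ass}, accuracy $\epsilon$ is attained with probability at least $1-\delta$ at either of the following costs.
\begin{enumerate}
\item[(a)] For any sample size $b\ge1$, it takes $\tO\big(n/b+(1+\sqrt n/b)^{1/7}Q^{2/7}\big)$ iterations.
\item[(b)] For a suitable sample size, it takes $\tO(Q^{2/7})$ iterations and a total of
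\[
\tO\Big(\min\big\{n+\sqrt n\,Q^{2/7},\ (\bar LD^2/\epsilon)^2Q^{-8/7}+Q^{4/7}\big\}\Big)
\]
component Hessians.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), take $T=\min\{Q^{1/3},(1+\sqrt n/b)^{1/7}Q^{2/7}\}$. Then either $M=1$, or $M=T/(1+\sqrt n/b)$ and $M\sqrt n\le bT$. For (b), take $T=M=Q^{2/7}$, and let $b$ be the displayed minimum divided by $T$ and rounded up.
\end{proof}

\section{Worst-Case Iteration Complexity}\label{worst}
Every routine runs for a prescribed number of iterations. The costs above therefore hold for every outcome of the sampling, and only the accuracy is probabilistic.

A standard safeguard gives an unconditional guarantee on accuracy. Alternate our iterations with those of the accelerated gradient method, and keep the best point. This doubles our bounds. It also reaches accuracy $\epsilon$ within $O(1+\sqrt{\bar LD^2/\epsilon})$ iterations, whatever samples are drawn. The worst-case bound in \cite{CJLZ} is $O(\epsilon^{-5/6}\log(1/\epsilon))$, for convex components.

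Interleaving also removes the need to know the constants. With uniform sampling and full snapshots, the method needs only $D$, $Q$ and an upper bound on $\ell$. Run it with $D=2^i\epsilon/\|\nabla f(\x_0)\|$, $Q=2^jQ_0$ and $\ell=k$, for all integers $i,j,k\ge1$. Give this run a share of the iterations proportional to $(ijk)^{-2}$. Unless $\x_0$ is already accurate, some run with $i,j,k=O(\ell)$ has valid parameters within constant factors of the true ones. The bound of Corollary \ref{cor}(a) therefore holds for the best point found, with $\max_j\rho_j$ in place of $\bar\rho$.

\section{Concluding Remarks}
Sampling replaces $n$ by $\sqrt n$ in the accuracy-dependent term of the lazy Hessian bound, and this requires convexity of the average only. We have not shown that $\sqrt n$ samples are necessary for the exponent $2/7$. We also do not know whether the subpolynomial factor can be made logarithmic.

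\appendix
\section{Proofs in Section \ref{prob}}

\paragraph{Proof of Lemma \ref{lshell}:}
The weights in \eqref{shell} sum to one. This gives the sampling constant and the claims at $0$. Convexity gives $F(\theta^i\x^\star)\le1-\theta^i\le1/4$. For $\|\x\|\le4$, inequality \eqref{taylor} and $F\ge0$ give
\[
F(\x)\le2+16T^2+22T^{7/2}\le T^4,
\]
so $G(\x)\le T^4$ as well. Shifting the index in \eqref{shell} gives $G(\x/\theta)\le2G(\x)+F(\x)/(2^J-1)$, and $2^J\ge T^6$. \hfill$\Box$

\paragraph{Proof of Lemma \ref{snap}:}
(a) Put $g_0=T/m$ and $\nu=g_0^2/8$. The minimizer of $\Phi+\frac\nu2\|\cdot-\w\|^2$ lies in the ball of radius $4/g_0$ about $\w$, and $\|\nabla\Phi\|\le g_0/2$ at that minimizer. Since $4\rho/g_0=\tO(T^2M)$, there is a known $\eta=\tO(T^2M)$, with $\eta\ge\nu$, such that $\|\nabla^2\Phi-\hat H\|\le\eta$ on this ball. With $P=\hat H+2\eta\BI$, we have on the ball
\[
\frac\nu{3\eta}P\preceq\frac\nu{3\eta}(\nabla^2\Phi+3\eta\BI)\preceq\nabla^2\Phi+\nu\BI\preceq P.
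\]
The accelerated gradient method on the ball, in the norm defined by $P$, therefore halves the regularized gap every $O(\sqrt{\eta/\nu})=\tO(M)$ steps \cite{Nes}. After $\tO(1)$ halvings this gap is at most $\nu g_0^2/(8\|P\|^2)$. Let $\bar\w$ be the better of the output and $\w$ for the regularized objective. Then $\Phi(\bar\w)\le\Phi(\w)$, and $\bar\w$ is within $g_0/(2\|P\|)$ of the regularized minimizer. This proves (a).

(b) Let $H=\nabla^2\Phi(\bar\w)$ and $\bv=\p-\bar\w$. We have $H\preceq\hat H+\frac14T^2\BI=\frac14T^2S^{-2}$. Since $\|\bv\|\le1$ and $\cD_\Phi(\p,\bar\w)\le g_0$, inequality \eqref{flat} with $t=\sqrt{g_0/\rho}$ gives $\bv^\top H\bv\le3\sqrt{\rho g_0}\le3T^2\kappa^{-8}$. Hence $\|S^{-1}\bv\|^2\le2\|\bv\|^2+12\kappa^{-8}$. \hfill$\Box$

\medskip
The rest of the appendix proves Lemma \ref{trans}, and Condition \ref{cond} is assumed throughout. The first estimate justifies the choice $\hat H=0$ in Algorithm \ref{transport}.

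\begin{lemma}\label{crude}
If $\|\x\|\le4$ and $\Phi(\x)=\tO(1)$, then $\|\nabla^2\Phi(\x)\|=\tO(T^2M^{1/3})$.
\end{lemma}
\begin{proof}
Let $\e$ be a unit vector and $t=\rho^{-1/3}$. By \eqref{taylor}, convexity and $\Phi\ge0$,
\begin{align*}
\tau^2t^2\,\e^\top\nabla^2\Phi(\x)\e-\tfrac13&\le\Phi(\x+\tau t\e)+\Phi(\x-\tau t\e)\le2\Phi(\x/\theta)+\Phi(t\e)+\Phi(-t\e)\\
&\le2\Phi(\x/\theta)+2\Phi(0)+2T^2t^2+\tfrac13=\tO(1).
\end{align*}
Finally, $t^{-2}=T^2M^{1/3}$.
\end{proof}

\begin{lemma}\label{resolvent}
Let $B\succeq0$ and $0\preceq B_0\preceq\BI$. Let $\Delta$ be symmetric with $\|\Delta-(B-B_0)\|\le\xi$. For a unit vector $\e$, define $y,\pi\ge0$ by
\[
y^2=\e^\top\Delta^2(\BI+\Delta^2)^{-1}\e,\qquad\pi^2=\e^\top B(\BI+B)^{-1}\e.
\]
Then
\[
\pi^2\le2y+\xi+\|B_0\|,\qquad\e^\top B_0\e\le4\pi+2y+\xi,\qquad y^2\le13\,\e^\top B\e+3\|B_0\e\|^2+3\xi^2.
\]
\end{lemma}
\begin{proof}
We have $y^2=\min_\bu\{\|\e-\bu\|^2+\|\Delta\bu\|^2\}$ and $\pi^2=\min_\bv\{\|\e-\bv\|^2+\bv^\top B\bv\}$. The minimizers $\bu=(\BI+\Delta^2)^{-1}\e$ and $\bv=(\BI+B)^{-1}\e$ have norm at most one. Also $\e-\bv=B\bv$ and $\|(B-B_0)\bu\|\le y+\xi$.

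Inserting $\bu$ into the second minimum gives $\pi^2\le y^2+\|B\bu\|$, and the first claim follows.

Next, $\e^\top B_0\e\le\e^\top B\bu+2y+\xi$ and $\|B\bu\|\le3$. By Cauchy--Schwarz,
\[
\e^\top B\bu=\bv^\top B\bu+(B\bv)^\top B\bu\le\pi\sqrt{\bu^\top B\bu+\|B\bu\|^2}\le4\pi.
\]
This is the second claim.

For the third, insert $\bv$ into the first minimum. Use $\|\e-\bv\|\le\pi$, $\|\Delta\bv\|\le2\pi+\|B_0\e\|+\xi$ and $\pi^2\le\e^\top B\e$.
\end{proof}

\paragraph{The ideal run.}
In a given round, let $\phi(\bc)=\E W(\bc,\h)$ with $\h\sim N(0,\Sigma)$, and put
\[
\cE_t=(1/\alpha-1)\,\phi(\bu_t)+\tfrac{5\alpha}2\|\z_{t+1}\|^2.
\]
We first analyze an ideal run of Algorithm \ref{transport}. In it, any of $\omega,\g_t,\Delta_U,\Delta_V$ that misses its tolerance is replaced by the exact value, which for $\omega$ is $\max\{\tr A^{2\ell},4^{-\ell}\}$. The exact $\g_t$ is also used whenever it would give $\cE_t>m^2$. The run stops if a stage ends with $\|A\|>1/2$. Lemma \ref{impl} compares the actual run with this one.

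We have $A=(\tau/\lambda)S^\top\nabla^2\Phi(\bar\w)S$. Initially $\|A\|\le1$, since $\|\nabla^2\Phi(\bar\w)\|\le T^4\le2^J$. Because $\frac12\BI\preceq N\preceq\BI$, a round increases neither $\|S\|$ nor $\|A\|$. Halving $\lambda$ doubles $A$. Thus every round of the ideal run satisfies
\begin{equation}\label{UV}
\begin{gathered}
0\le V\le U+1,\qquad U\ge0,\qquad U(0)\le1,\\
\|\nabla^2U(0)\|\le\xi,\qquad\|A\|\le1,\qquad\|\nabla V(0)\|\le1/m.
\end{gathered}
\end{equation}
The bound $V\le U+1$ follows from $\Phi(\bar\w+\tau\x)\le\Phi(\bar\w/\theta)+\tau\Phi(\x)$ and $\Phi(\bar\w/\theta)\le3K^3\le\tau K^4$. Both $U$ and $V$ are $\beta$-sampled, where $\beta=K^2\sqrt M$. Since $M\le T$ and $T>\kappa^{40}$, we also have
\begin{equation}\label{scale}
\kappa m\le1/r.
\end{equation}
In the next two lemmas, expectations are conditional on the start of the round.

\begin{lemma}\label{drift}
The point $\bc$ of step 4 satisfies
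\[
\E[\nabla\phi(\bc)^\top\bc]\le3,\qquad\|\E\nabla\phi(\bc)\|=O(1/m).
\]
Let $\cA$ be the event that $\cE_t\le\kappa m$ and $\|\h_{t,i}\|^2\le\kappa$ for all $t,i$. Then $\Pr(\cA)\ge1-O(1/\kappa)$.

On $\cA$, consecutive points $\bc_t$ are within $\kappa$ of each other. Moreover, each point $\q=\prox_U(\bc_t+2\h_{t,i})$ satisfies $\|\q-\bc_t\|\le\kappa$, $\|\q\|\le\kappa m$ and $U(\q)=O(\kappa)$. The same holds for $\prox_V(\bc_t+\h_{t,i})$ and $V$.
\end{lemma}
\begin{proof}
The function $W$ is nonnegative, convex, and $\frac54$-smooth in $\bc$. Hence $\|\nabla_\bc W\|^2\le\frac52W$. Also $\phi(0)\le\frac32+\frac{17}8\sigma^2\le E$.

Condition on the steps before $t$, and write $\mathbf d=\nabla\phi(\bc_t)$. The exact $\g_t$ has mean $\mathbf d$ and satisfies $\E\|\g_t\|^2\le\|\mathbf d\|^2+5\phi(\bc_t)/(2m)$. Convexity gives
\[
(1/\alpha-1)\big(\phi(\bc_t)-\phi(\bu_{t-1})\big)\le\mathbf d^\top(\z_t-\bc_t).
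\]
Using smoothness for $\phi(\bu_t)$, and $\alpha\le3/8$, we obtain for the exact update
\[
\E\cE_t-\cE_{t-1}\le-\mathbf d^\top\bc_t+\frac1\alpha\Big(\frac18\E\|\g_t\|^2-\frac{1-\alpha}5\|\mathbf d\|^2\Big)\le-\mathbf d^\top\bc_t+\frac{\phi(\bc_t)}{2E}.
\]
As a function of $\g_t$, the quantity $\cE_t$ is nonnegative and $m$-smooth. When its value is at most $m^2$, an error of $m^{-2}$ in $\g_t$ therefore raises it by at most $1$. Since $0\le\phi(\bc_t)\le E+\mathbf d^\top\bc_t$, the ideal run satisfies
\[
\E\cE_t-\cE_{t-1}\le-\Big(1-\frac1{2E}\Big)\mathbf d^\top\bc_t+\frac32\le2E.
\]
Summing the first inequality, with $\cE_0\le m$, proves the first claim.

The second inequality shows that $\cE_t+2E(m-t)$ is a nonnegative supermartingale with initial value at most $3Em$. Thus $\E\|\z_{m+1}\|^2=O(m^2)$. The identity $\sum_t\g_t=-5\alpha\z_{m+1}$ now proves the second claim. The bound on $\Pr(\cA)$ follows from the maximal inequality for nonnegative supermartingales and from $\Pr(\|\h\|^2>\kappa)\le2e^{-\kappa/(4\sigma^2)}$.

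On $\cA$ we have $\|\z_t\|\le\sqrt\kappa\,m$ and $W(\bu_t,0)\le\phi(\bu_t)=O(\kappa)$. Since $\bu_t=(1-\alpha)\bu_{t-1}+\alpha\z_{t+1}$, the points $\bu_t$ and $\bc_t$ obey the same norm bound. It follows that $\|\bc_t-\bu_{t-1}\|$ and $\|\bu_t-\bc_t\|$ are $O(\sqrt\kappa)$. A nonnegative $1$-smooth function satisfies $\bar F(\x+\y)\le2\bar F(\x)+\|\y\|^2$, so $W(\bc_t,\h_{t,i})=O(\kappa)$. The remaining claims follow from the definition of the Moreau envelope.
\end{proof}

Write $B_F=\nabla^2F(\q_F)$ for $F\in\{U,V\}$, and let $A^+$ be the matrix $A$ after step 5.

\begin{lemma}\label{round}
\leavevmode
\begin{enumerate}
\item[(a)] If $\|A\|>1/2$, then $\E\tr(A^+)^{2\ell}\le(1-10^{-11})\tr A^{2\ell}$.
\item[(b)] Suppose $\|S^{-1}\bv\|\le5$ for both $\bv\in\{\bar\w,\p-\bar\w\}$. Then, for $\e=S^{-1}\bv$ with either choice of $\bv$,
\[
\E\big[1_{\cA}\,\e^\top(B_U+B_V+A)\e\big]=O(\kappa^{-7}).
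\]
\end{enumerate}
\end{lemma}
\begin{proof}
In step 4, $\h\sim N(0,\Sigma)$ is independent of $\bc$. Gaussian integration by parts gives
\begin{align*}
I_U&:=\E[\nabla\bar U(\bc+2\h)^\top2\h]=4\,\E\tr\big(B_U(\BI+B_U)^{-1}\Sigma\big),\\
I_V&:=\E[\nabla\bar V(\bc+\h)^\top\h]=\E\tr\big(B_V(\BI+B_V)^{-1}\Sigma\big).
\end{align*}
Both are $O(1)$, since $\tr\Sigma\le\sigma^2$.

(a) Taking envelopes in \eqref{UV} gives $0\le\bar V\le\bar U+1$. By convexity of $\bar V$, joint convexity of $W$, and Lemma \ref{drift},
\[
I_V\le\E\bar V(\bc+2\h)\le1+\E W(\bc,\h)\le1+W(0,0)+3+I_U+\tfrac14I_V.
\]
Since $W(0,0)\le3/2$, this gives $I_V\le8+\frac43I_U$.

Let $X=A^{2\ell}/\tr A^{2\ell}$, and define
\[
\pi_F^2=\E\tr\big(B_F(\BI+B_F)^{-1}X\big),\qquad y_F^2=\E\tr(Y_FX).
\]
Because $\|A\|>1/2$, we have $\tr\Sigma\ge\sigma^2/4$. Therefore
\[
\pi_V^2\le32/\sigma^2+6\pi_U^2.
\]
The power mean inequality gives $\tr(AX)\ge(\tr A^{2\ell}/d)^{1/(2\ell)}\ge1/4$. Apply Lemma \ref{resolvent} to the eigenvectors of $X$, average with the eigenvalues as weights, and use Jensen's inequality. The result is
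\[
\pi_U^2\le2y_U+2\xi,\qquad\tfrac14\le4\pi_V+2y_V+\xi.
\]
The last three displayed inequalities cannot all hold if $y_U,y_V,\xi\le10^{-5}$. Since $\xi\le10^{-5}$, we conclude that $y_U^2+y_V^2\ge10^{-10}$.

The Lieb--Thirring inequality \cite[Section IX.2]{Bhatia} states that $\tr(PAP)^k\le\tr(P^kA^kP^k)$ for $A,P\succeq0$ and integers $k\ge1$. It gives
\[
\tr(A^+)^{2\ell}\le\tr(A^{2\ell}N)=\Big(1-\tfrac14\tr\big((Y_U+Y_V)X\big)\Big)\tr A^{2\ell}.
\]
Taking expectations proves (a).

(b) For $\x\in\{0,\bar\w,\p\}$, put $\tilde\x=S^{-1}\x/r$. Then $\|\tilde\x\|\le10/r$, $U(\tilde\x)\le1$ and $V(\tilde\x)\le2$. Since $\q_U=\bc+2\h-\nabla U(\q_U)$ and $U\ge0$,
\[
\cD_U(\tilde\x,\q_U)\le1+\nabla U(\q_U)^\top(\bc+2\h-\tilde\x).
\]
The analogous bound holds for $V$. By Lemma \ref{drift} and \eqref{scale},
\begin{align*}
\E\big[\cD_U(\tilde\x,\q_U)+\tfrac14\cD_V(\tilde\x,\q_V)\big]&\le\tfrac32+I_U+\tfrac14I_V+\E[\nabla\phi(\bc)^\top(\bc-\tilde\x)]\\
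&=O\big(1/(mr)\big).
\end{align*}
Both divergences are nonnegative, so each has expectation $O(1/(mr))$. By \eqref{UV}, we also have $\cD_V(\tilde\x,0)=O(1/(mr))$.

Let $(B,\q)$ be any of $(B_U,\q_U)$, $(B_V,\q_V)$ and $(A,0)$. On $\cA$ we have $\|\tilde\x-\q\|\le11/r$. Inequality \eqref{flat} with $t=\kappa^{-7}r/\beta$ gives
\[
r^2\,\E\big[1_\cA\,(\tilde\x-\q)^\top B(\tilde\x-\q)\big]=O(\kappa^7\beta/m+\kappa^{-7})=O(\kappa^{-7}).
\]
The vector $\e/r$ is a difference of two of the vectors $\tilde\x-\q$. Since $B\succeq0$, (b) follows.
\end{proof}

\begin{lemma}\label{impl}
A round can be implemented with $\tO(M+M^2/b)$ iterations on $\Phi$. If \eqref{UV} holds, it agrees with the ideal round with probability $1-O(1/\kappa)$.
\end{lemma}
\begin{proof}
All budgets are set from the bounds in Lemma \ref{drift}. The bounds needed at step $t$ follow from $\cE_0,\dots,\cE_{t-1}\le\kappa m$ and $\|\h_{t,i}\|^2\le\kappa$, so they do not depend on the Hessian samples of that step. We stop the analysis at the first violation of these inequalities or of a tolerance.

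\emph{Gaussian vectors.} The difference quotient $(\nabla V(t\bv)-\nabla V(0))/t$ is within $\beta t\|\bv\|^2/2$ of $A\bv$. Thus $A^\ell\bv$ can be computed to any prescribed accuracy from $O(\ell)$ gradients. For standard Gaussian $\bv$, the average of $\kappa^2$ values of $\|A^\ell\bv\|^2$ is w.o.p.\ within $25\%$ of $\tr A^{2\ell}$, by Bernstein's inequality. Compute this average within $4^{-\ell-1}$, and let $\omega$ be twice the result plus $4^{-\ell}$.

The vectors $\h_{t,i}$ have the form $\sigma\omega^{-1/2}A^\ell\bv$. We compute them within $m^{-3}$. This suffices because proximal maps are nonexpansive. These computations use $\tO(m^2)$ gradients.

\emph{Hessians along the path.} Let $F\in\{U,V\}$, and recall that $\bc_1=0$. Start from $\hat\Delta_1=0$. Obtain $\hat\Delta_t$ by adding to $\hat\Delta_{t-1}$ an average of $\tO(\beta^2m)$ fresh samples of $\nabla^2F_j(\bc_t)-\nabla^2F_j(\bc_{t-1})$. Each sample has norm at most $\beta\kappa$. By Lemma \ref{azuma}, for each $t$ the matrix $\hat\Delta_t$ is w.o.p.\ within $\xi$ of $\nabla^2F(\bc_t)-\nabla^2F(0)$.

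\emph{Proximal points.} At step $t$ we minimize $2m$ functions of the form $\Pi=F+\frac12\|\cdot-\x\|^2$. Each minimizer $\q^\star$ is within $\kappa$ of $\bc_t$. Lemma \ref{drift}, \eqref{scale} and Lemma \ref{crude} give $\|\nabla^2F(\q^\star)\|=\tO(M^{1/3})$. Hence $\BI\preceq\nabla^2\Pi\preceq\Lambda\BI$ within distance $2\kappa$ of $\q^\star$, for a known integer $\Lambda$ with $\beta\le\Lambda=\tO(\beta)$.

Suppose we have a point $\tilde\q$ with $\|\tilde\q-\q^\star\|\le a\le\kappa$; initially $\tilde\q=\bc_t$ and $a=\kappa$. Evaluate $\nabla\Pi(\tilde\q)$. Starting at $\tilde\q$, take $3\Lambda$ projected gradient steps of size $1/\Lambda$ on the ball of radius $a$ about $\tilde\q$. At a point $\q$, use the gradient estimate
\[
\nabla\Pi(\tilde\q)+\Big(\tfrac32\BI+\hat\Delta_t+\frac1k\sum_{i=1}^k\big[\nabla^2F_{j_i}(\tilde\q+s_i(\q-\tilde\q))-\nabla^2F_{j_i}(\bc_t)\big]\Big)(\q-\tilde\q),
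\]
where the $j_i$ are fresh indices and the $s_i$ are independent and uniform on $[0,1]$.

Since $0\preceq\nabla^2F(0)\preceq\BI$, the bias of this estimate is at most $(\frac12+\xi)a\le0.6a$. Its noise $\mathbf n$ is an average of $k$ conditionally independent centered terms of norm at most $6\beta\kappa a$. Let $\mathbf d$ be the mean of the unprojected next point, minus $\q^\star$. Then
\[
\|\mathbf d\|\le(1-1/\Lambda)\|\q-\q^\star\|+0.6a/\Lambda\le2a.
\]
The next point $\q^+$ therefore satisfies
\[
\|\q^+-\q^\star\|^2\le\Big(1-\frac1\Lambda\Big)\|\q-\q^\star\|^2+\frac{0.36a^2}\Lambda-\frac2\Lambda\mathbf d^\top\mathbf n+\frac{\|\mathbf n\|^2}{\Lambda^2}.
\]
Unroll this recursion. The terms without $\mathbf n$ contribute at most $(e^{-3}+0.36)a^2<0.41a^2$. By Lemma \ref{azuma}, the terms linear in $\mathbf n$ contribute $a^2\,\tO(\beta/\sqrt{\Lambda k})$ w.o.p., and the quadratic terms contribute $a^2\,\tO(\beta^2/(\Lambda k))$. With $k=\tO(\beta)$, the final squared distance is at most $a^2/2$.

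After $\tO(1)$ repetitions we know $\q^\star$ within $m^{-3}$. This gives $\g_t$ within $m^{-2}$.

\emph{The final estimates.} The computed approximation of $\q_F$ has norm $\tO(m)$, and its error changes the Hessian by $O(\beta m^{-3})\le\xi/2$. By \eqref{diff}, $\tO(\beta^2m^2)$ samples give $\Delta_F$ w.o.p.

\emph{Cost and probability.} The $2m$ proximal problems of step $t$ are solved side by side. They need $\tO(m)$ gradients and $\tO(\beta)$ successive batches of $\tO(m\beta)$ Hessians. Since $m$ and $\beta$ are $\tO(\sqrt M)$, a round uses $\tO(M)$ gradients, and $\tO(M^2)$ Hessians in $\tO(M)$ batches. This takes $\tO(M+M^2/b)$ iterations.

We have used $\tO(M)$ events that hold w.o.p., and their total failure probability is $O(1/\kappa)$. If they all hold and $\cA$ occurs, the ideal round makes no replacement.
\end{proof}

\paragraph{Proof of Lemma \ref{trans}:}
The cost follows from Lemmas \ref{snap}(a), \ref{crude} and \ref{impl}. There are $C_1\ell J$ rounds. Hence the actual run departs from the ideal one, before the latter stops, with probability $O(J/K)$. It remains to analyze the ideal run.

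A stage begins with $\tr A^{2\ell}\le d\le2^\ell$. If it ends with $\|A\|>1/2$, then $\|A\|>1/2$ in all its rounds, and the final trace exceeds $4^{-\ell}$. By Lemma \ref{round}(a) and Markov's inequality, this has probability at most
\[
8^\ell(1-10^{-11})^{C_1\ell}\le2^{-\ell}
\]
for a suitable $C_1$. Thus all stages succeed with probability at least $1-J/Q$. The last stage has $\lambda=2JT^2$, and it gives
\[
S^\top\nabla^2\Phi(\bar\w)S\preceq(JT^2/\tau)\BI=4J^2T^2\BI.
\]

Now let $\bv\in\{\bar\w,\p-\bar\w\}$ and $\e=S^{-1}\bv$. Let $\e^+$ be this vector after a round. For $0\le x\le1/2$ we have $(1-x)^{-1/(2\ell)}\le1+x/\ell$. Together with the last inequality of Lemma \ref{resolvent} and $A^2\preceq A$, this gives
\[
\|\e^+\|^2\le\|\e\|^2+\frac{\e^\top(Y_U+Y_V)\e}{4\ell}\le\Big(1+\frac{3\xi^2}\ell\Big)\|\e\|^2+\frac4\ell\,\e^\top(B_U+B_V+A)\e.
\]
The product of the multiplicative factors over all rounds is at most $e^{3C_1/J}\le2$.

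Sum the additive terms, each multiplied by $1_\cA$, over both vectors $\bv$ and over the rounds that satisfy the hypothesis of Lemma \ref{round}(b). This sum has expectation $O(J\kappa^{-7})$. With probability $1-O(J/K)$, it is at most $K^{-6}/2$ and $\cA$ holds in every round. On that event, induction over the rounds gives
\[
\|S^{-1}\bv\|^2\le2\|\bv\|^2+K^{-6}\le19.
\]
In particular, the hypothesis of Lemma \ref{round}(b) persists. This proves \eqref{pair}. The total failure probability is $O(J/K)\le1/4$. \hfill$\Box$

\end{document}
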